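# FedHarmonic: Federated Learning with Minimax-Optimal Discrepancy-Aware Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks how well a server can possibly aggregate clients whose category distributions differ. Existing rules weight local models by dataset size and a discrepancy score, but neither the right formula nor the limits of weighting have been known. We settle both for one-shot training of a softmax classifier on $d$ features from $N$ samples. The optimal weight of a client is a weighted harmonic mean of its class counts. In symmetric federations it is the dataset size divided by $1+\chi^2$, where $\chi^2$ measures the discrepancy from the target distribution. Our main theorem shows that averaging with these weights is asymptotically minimax, with the exact constant, among all one-shot protocols that send $o(d^3/N)$ bits per client. Local computation and the server rule are unrestricted, and the budget can be nearly quadratic in the model size. Under the common Dirichlet(0.5) partition of $C$ classes over many clients, the optimal efficiency is exactly $1/C$ of that of centralized training.

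## 1 Introduction

In federated learning (FL), clients train on private data and a server combines their models. FedAvg (McMahan et al., 2017) weights each model by its dataset size. This ignores *category distribution heterogeneity*: a large dataset may contain almost no examples of some class.

Ye et al. (2023) asked whether these weights are the best choice. They merged locally trained models and found that the better model deserves more weight, and that label discrepancy predicts model quality better than size does. Their method, FedDisco, subtracts a multiple of the discrepancy from the dataset size. The formula comes from minimizing a relaxation of an upper bound, and it leaves two constants and the discrepancy metric to be tuned.

Two questions remain. How should size and discrepancy really be combined? And is one scalar weight per client the right tool at all? A server could weight each class or coordinate separately, or collect prototypes, gradients and curvature sketches. One might expect such methods to recover the samples that scalar weights waste. Only a lower bound over all protocols can decide this.

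We answer both questions for a single aggregation of softmax classifiers. Our contributions are:

1. We prove that no one-shot protocol with $o(d^3/N)$-bit messages improves on optimally weighted averaging in the worst case, even by a constant factor (Theorem 4.5).
2. We identify the optimal weights and discrepancy. They depend only on the class counts and need no tuning (Theorem 4.4 and equation (3)).
3. We show that the known efficiency of averaging in i.i.d. linear regression is optimal among all one-shot protocols with $o(d^2)$ bits (Theorem 4.6).
4. We compute the optimal efficiency under Dirichlet partitions (Corollary 7.1).

## 2 Background of Federated Learning

There are $K$ clients and $C\ge2$ classes. Client $k$ has relative dataset size $n_k>0$ and category distribution $D_k$. It holds $N_{kc}=\lfloor Nn_kD_{kc}\rfloor$ samples of class $c$. All samples are independent, and those of class $c$ follow an unknown distribution $P_c$ on $\mathbb R^d$. The counts are public. A client is *complete* if $D_{kc}>0$ for every $c$.

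Let $q=C-1$. For logits $t\in\mathbb R^q$, set $t_C=0$, $\pi_c(t)=e^{t_c}/\sum_je^{t_j}$ and $\ell_c=-\log\pi_c$. Given a target category distribution $T$ with positive entries, the global objective is

$$F(W)=\sum_cT_c\,\mathbb E_{x\sim P_c}\,\ell_c(W^\top x),\qquad W\in\mathbb R^{d\times q}.$$

The model may be misspecified. Matrix norms and inner products are Frobenius unless marked otherwise.

A **$B$-bit one-shot protocol** has two steps:

1. Each client sends $B$ bits, computed in any way from its own data.
2. The server computes $\hat W$ in any way from the messages.

Public and private randomness are allowed.

**Weighted averaging** is one such protocol. Each complete client minimizes the class-balanced loss

$$\hat F_k(W)=\sum_c\frac{T_c}{N_{kc}}\sum_{x\text{ of class }c\text{ at client }k}\ell_c(W^\top x)\tag{1}$$

and sends the minimizer $\hat W_k$. The server outputs $\sum_kp_k\hat W_k$, where $p$ is a probability vector on the complete clients.

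## 3 Motivating Observations

Take two equally large clients with label proportions $(0.99,0.01)$ and $(0.01,0.99)$, and a uniform target.

**Scalar weights waste data.** The noise in each local model comes mostly from its rare class. By Theorem 4.4 below, the best average is as accurate as centralized training on only $3.96\%$ of the samples. For estimating class means this waste is avoidable, because each mean can be given its own weights.

**Finer weights can break the model.** Suppose a good classifier has blocks $V_1,\dots,V_C,U$ satisfying $V_c\approx-A_cU$, where the dense matrix $A_c$ is learned from class $c$. Every local model satisfies these relations, and so does their average. If the server uses different weights for different blocks, the relations fail, because the clients' estimates of $U$ differ. Repairing them requires the product of $A_c$ with a vector that no single client knows.

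The lower bound turns this intuition into a statement about every protocol.

## 4 Theoretical Analysis

We first compute the error of weighted averaging and minimize it. We then show that no protocol does better.

Let $\mathcal P_\kappa$ be the set of instances $(P_1,\dots,P_C)$ satisfying three assumptions.

**Assumption 4.1 (Sub-Gaussian Features).** $\mathbb E_{P_c}\exp((v^\top x)^2/\kappa^2)\le2$ for all classes $c$ and unit vectors $v$.

**Assumption 4.2 (Regular Optimum).** $F$ has a minimizer $W^*$ with $\|W^*\|\le\kappa$ and $H=\nabla^2F(W^*)\succeq I/\kappa$.

**Assumption 4.3 (Non-Degenerate Noise).** $\sigma^2=\sum_c\sigma_c^2\ge d/\kappa$, where

$$\sigma_c^2=T_c\operatorname{tr}\big(H^{-1}\operatorname{Cov}_{P_c}[\nabla_W\ell_c(W^{*\top}x)]\big).$$

We fix $K,C,n_k,D_k,T,\kappa$ and let $d\to\infty$, with $N/d\to\infty$ and $N\le d^3$. In weighted averaging, clients minimize (1) over $\|W\|\le2\kappa$ and round the entries to multiples of $1/N$. Each message then has $O(d\log d)$ bits.

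**Error upper bound.** Define

$$v_c(p)=\sum_{k\text{ complete}}\frac{p_k^2\,T_c}{n_kD_{kc}}.$$

**Theorem 4.4 (Error of weighted averaging).** *For fixed weights $p$, uniformly over $\mathcal P_\kappa$,*

$$\mathbb EF(\hat W)-F(W^*)=\frac1{2N}\sum_c\sigma_c^2\,v_c(p)+O\big((d/N)^{3/2}\big).$$

*Proof.* See Appendix A.2. ∎

Taking one client shows that centralized training on $N$ samples with proportions $T$ has error $(1+o(1))\sigma^2/(2N)$. We therefore define the **efficiency** of a protocol as

$$\mathrm{Eff}=\inf_{\mathcal P_\kappa}\ \frac{\sigma^2/(2N)}{\mathbb EF(\hat W)-F(W^*)}.$$

Weighted averaging has efficiency at least $1/\max_cv_c(p)-o(1)$. This value is tight as $\kappa$ grows, because the instances of Lemma A.2 can place almost all the noise in one class.

**Upper bound minimization.** For a probability vector $\lambda$ on the classes, put

$$h_k(\lambda)=\frac{n_k}{\sum_c\lambda_cT_c/D_{kc}}$$

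for complete clients, and $h_k=0$ for the others. Let

$$\rho=\min_\lambda\sum_kh_k(\lambda),\tag{2}$$

and let $\lambda^*$ be a minimizer. Each $h_k$ is convex, so (2) is a convex problem in $C$ variables.

Suppose some client is complete. The function $\sum_c\lambda_cv_c(p)=\sum_kp_k^2/h_k(\lambda)$ is linear in $\lambda$ and strictly convex in $p$. Its minimum over $p$ is $1/\sum_kh_k(\lambda)$. The minimax theorem gives $\min_p\max_cv_c(p)=1/\rho$, attained at

$$p_k=h_k(\lambda^*)/\rho.\tag{3}$$

These weights achieve efficiency at least $\rho-o(1)$.

Now suppose that $T$ is uniform and that the federation is invariant under a transitive group of class permutations. Convexity gives $\lambda^*=T$, and (3) becomes

$$p_k\propto\frac{n_k}{1+\chi_k^2},\qquad\chi_k^2=\sum_c\frac{(T_c-D_{kc})^2}{D_{kc}}.\tag{4}$$

**Lower bound for all protocols.** The following is our main result.

**Theorem 4.5 (Optimality among all one-shot protocols).** *Fix any federation and any $\varepsilon>0$, and let $\kappa$ be a sufficiently large constant. If $B=o(d^3/N)$, then every sequence of $B$-bit one-shot protocols satisfies*

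$$\limsup_{d\to\infty}\ \mathrm{Eff}\le\rho+\varepsilon.$$

*Proof.* See Appendix A.3. ∎

The two theorems match whenever $d\ll N\ll d^2/\log d$. Throughout the range $d\log d\ll B\ll d^3/N$, the best efficiency is then $\rho$, up to an error that vanishes as $\kappa\to\infty$. For $N=d^{1+o(1)}$, this range extends to $d^{2-o(1)}$ bits.

The proof integrates by parts in two groups of unknown parameters and subtracts the results. This shows that every protocol gives each client an implicit scalar weight. Its error correlates with that client's sampling noise as the error of a weighted average would. The remainder consists of a small prior term and of products of scores from two different clients, which short messages cannot carry.

**Homogeneous data.** The same argument applies when the only difference between clients is the randomness of their designs.

**Theorem 4.6 (Linear regression).** *Let $x\sim\mathcal N(0,\Sigma)$ and $y=x^\top w^*+\mathcal N(0,1)$, with unknown $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$ and $\|w^*\|\le\kappa$. Client $k$ has $N_k$ samples, where $N_k/d\to\nu_k\in(1,\infty)$. For every $\varepsilon>0$ and all sufficiently large constant $\kappa$, one-shot protocols with $B=o(d^2)$ satisfy*

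$$\liminf_{d\to\infty}\ \sup_{\Sigma,w^*}\ \mathbb E\|\Sigma^{1/2}(\hat w-w^*)\|^2\ge\frac{1-\varepsilon}{\sum_k(\nu_k-1)}.$$

*Proof.* See Appendix A.5. ∎

Weighted averaging of local least-squares solutions attains $1/\sum_k(\nu_k-1)$ (Dobriban & Sheng, 2021). Sending $d\times d$ Gram matrices attains the centralized value $1/(\sum_k\nu_k-1)$. So any improvement on averaging needs quadratic communication.

## 5 FL with Harmonic Collaboration

### 5.1 Framework

We call the optimal procedure FedHarmonic.

**Local model training.** Each complete client minimizes (1).

**Local discrepancy computation.** The server solves (2), and client $k$ computes $\sum_c\lambda_c^*T_c/D_{kc}$.

**Aggregation weight determination.** The server divides each dataset size by this number and normalizes, which gives (3).

**Global model aggregation.** The server outputs $\sum_kp_k\hat W_k$.

### 5.2 Discussions

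**Choice of discrepancy.** The result supports the principle of Ye et al. (2023) that discrepancy should lower a client's weight. The optimal correction, however, is a division. The optimal discrepancy also diverges as a class becomes rare, whereas $\ell_1$, $\ell_2$ and $\mathrm{KL}(D_k\|T)$ stay bounded.

**Communication.** Rule (4) needs one extra scalar per client, as FedDisco does. Solving (2) in general requires the histograms.

**Scope.** The lower bound covers class-wise weights, prototypes, diagonal or low-rank curvature, and data-free distillation, within the stated budget. It is a worst-case statement about one round and a linear classifier on fixed features. It does not cover interactive protocols or a server with its own samples. For softmax regression, we do not determine what larger budgets can achieve.

## 6 Related Works

### 6.1 Aggregation Rules

Listo Zec et al. (2024) choose weights that trade label mismatch against effective sample size. Kuruzov et al. (2026) match a minimax bound for clients with independent random biases, a model in which the loss is not caused by limited communication. Tepavčević et al. (2026) study one-shot weights that use server-side information.

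One-shot averaging was analyzed by Zhang, Duchi & Wainwright (2013), Rosenblatt & Nadler (2016), and Dobriban & Sheng (2021). Curvature-aware merging (Liu & Ihler, 2014; Jhunjhunwala et al., 2024) and the exchange of sufficient statistics (Alsulaimawi, 2026) aim to improve on it. The local loss (1) is the importance reweighting used by Hsu et al. (2020). Theorem 4.4 is a standard expansion, and (3) is a minimax form of classical inverse-variance weighting. Our contribution is the converse.

### 6.2 Communication Lower Bounds

Zhang, Duchi, Jordan & Wainwright (2013) and Braverman et al. (2016) prove statistical lower bounds that cease to bind once each client can send a model. Salehkaleybar et al. (2021) give order-level bounds for one-shot convex learning with identically distributed clients.

The closest result is Theorem 3 of Arjevani & Shamir (2015). It shows that one-round minimization of a sum of quadratics needs $\Omega(d^2)$ bits, by giving one machine a matrix and the other an index. We borrow the idea of a hidden matrix-vector product. Their local functions are chosen adversarially rather than sampled from shared distributions, and their bound does not determine statistical efficiency or weights.

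We also use the integration-by-parts idea behind the van Trees inequality (Gill & Levit, 1995) and the bound of Barnes et al. (2020) on quantized sub-Gaussian scores. We know of no earlier result showing that averaging is optimal against messages much longer than a model in a setting where it falls short of centralized training.

## 7 Standard Heterogeneous Settings

We evaluate $\rho$ for the two partitions used by Ye et al. (2023), with uniform $T$. We report no experiments.

**One balanced client.** In their NIID-2 setting, one client is balanced and the others lack classes. Then $\rho$ is the balanced client's share of the data. In the worst case, the other clients add nothing to a single aggregation.

**Dirichlet partition.** In NIID-1, each class of a balanced dataset is divided among the clients in independent $\mathrm{Dirichlet}(\beta)$ proportions.

**Corollary 7.1.** *Let $\Gamma_1,\dots,\Gamma_C$ be independent $\mathrm{Gamma}(\beta,1)$ variables. As $K\to\infty$, in probability,*

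$$\rho\to\rho_\infty=\frac1\beta\,\mathbb E\Big[\frac{C}{\sum_c1/\Gamma_c}\Big],$$

*and the weights (4) attain this limit. Moreover:*

1. *If $\beta=1/2$, then $\rho_\infty=1/C$.*
2. *As $C\to\infty$, $\rho_\infty\to\max\{0,1-1/\beta\}$.*
3. *If $\beta\le1$, the value $1/\max_cv_c(p)$ for the dataset-size weights $p_k=n_k$ tends to zero.*

*Proof.* See Appendix A.6. ∎

## 8 Conclusions

We determined the minimax efficiency of one-shot aggregation under category distribution heterogeneity. Harmonic weights attain it, and much longer messages cannot improve on them. It remains open how the optimal efficiency grows with additional rounds, and how the result extends to learned features.

## A Theoretical Analysis

### A.1 Preliminaries

Write $r=\sqrt{d/N}$ and $\|X\|_{L^j}=(\mathbb E\|X\|^j)^{1/j}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $d$, $N$, $B$, the protocol or the instance.

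We use a standard Gaussian bound (Davidson & Szarek, 2001). For an $a\times b$ standard Gaussian matrix with $a\ge b$, each of the events $s_{\max}>\sqrt a+\sqrt b+u$ and $s_{\min}<\sqrt a-\sqrt b-u$ has probability at most $e^{-u^2/2}$.

**Lemma A.1.** *Uniformly over $\mathcal P_\kappa$,*

$$\nabla F(W^*+\Delta)=H\Delta+O(\|\Delta\|^2),$$

$$F(W^*+\Delta)-F(W^*)=\tfrac12\langle\Delta,H\Delta\rangle+O(\|\Delta\|^3),$$

*and $F(W^*+\Delta)-F(W^*)=\Omega(\min\{\|\Delta\|^2,\|\Delta\|\})$.*

*Proof.* The third derivatives of $\ell_c$ are bounded, and Assumption 4.1 gives $\mathbb E\|\Delta^\top x\|^3=O(\|\Delta\|^3)$. Taylor's theorem and Hölder's inequality give both expansions. With Assumption 4.2, the last bound follows on a ball of constant radius. Convexity extends it along rays. ∎

### A.2 Proof of Theorem 4.4

Fix a complete client and put $Z(\Delta)=\nabla(\hat F_k-F)(W^*+\Delta)$. Since $\mathbb E\hat F_k=F$, this is a sum of $O(N)$ independent centered terms with coefficients $O(1/N)$. Let $g_k=Z(0)$.

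Test $Z$ against a unit matrix $\Theta$. Since $\nabla\ell_c$ is bounded, the terms of $\langle\Theta,g_k\rangle$ are sub-Gaussian. Since $\nabla\ell_c$ is Lipschitz, the terms of $\langle\Theta,Z(\Delta)-Z(\Delta')\rangle$ have sub-exponential norm $O(\|\Delta-\Delta'\|)$.

Apply Bernstein's inequality and a union bound over a $1/2$-net of at most $5^{dq}$ matrices $\Theta$. For a constant $L$, we get:

- $\|g_k\|\le Lr$, except with probability $e^{-d}$.
- For fixed $\Delta,\Delta'$ and $u\ge1$, $\|Z(\Delta)-Z(\Delta')\|\le Lur\|\Delta-\Delta'\|$, except with probability $e^{-ud}$.

Let $R=2\kappa Lr$. For $j\ge1$, take a $2^{-j}R$-net of the ball of radius $R$ with at most $e^{2jdq}$ points. Take $\{0\}$ at level $0$. Join each point to a nearest point of the previous level, and apply the second bound with $u=(2q+1)j$. Summing along chains gives

$$\sup_{\|\Delta\|\le R}\|Z(\Delta)-g_k\|=O(r^2),$$

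except with probability $O(e^{-d})$.

On these events, Lemma A.1 gives $\nabla\hat F_k(W^*+\Delta)=g_k+H\Delta+O(r^2)$ throughout the ball. On its boundary, the inner product of this gradient with $\Delta$ is at least $R^2/(2\kappa)-O(r^3)>0$. By convexity, all minimizers lie inside the ball. Hence

$$\hat W_k-W^*=-H^{-1}g_k+O(r^2),$$

and rounding adds only $O(r^2)$.

Put $g=\sum_kp_kg_k$. When these events hold for all clients, the excess risk is $\frac12\langle g,H^{-1}g\rangle+O(r^3)$. The complement contributes an exponentially small amount, because $\hat W$ is bounded and $\|g\|_{L^4}=O(\sqrt d)$. Finally, the $g_k$ are independent and centered, and

$$\mathbb E\langle g_k,H^{-1}g_k\rangle=\sum_cT_c\sigma_c^2/N_{kc}.\qquad∎$$

### A.3 Proof of Theorem 4.5

Fix a probability vector $\lambda$ with positive entries and a small $\varepsilon>0$. We will choose constants $\gamma\ge1$, $\alpha$ and $\kappa$, in that order. The symbol $L_0$ denotes constants that **do not depend on $\alpha$ or $\kappa$**.

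#### A.3.1 Constructing the instances

Put $d_c=\lfloor(1-\varepsilon)\lambda_cd\rfloor$, $d'=\sum_{c=1}^Cd_c$ and $d_0=d-d'$. Divide $\mathbb R^{d'}$ into blocks of sizes $d_c$, with coordinate projections $\Pi_c$.

Draw two independent parameters:

- $A\in\mathbb R^{d'\times d_0}$ has independent $\mathcal N(0,\alpha^2/d)$ entries.
- $G\in\mathbb R^{d_0\times q}$ is uniform subject to $G^\top G=\gamma^2I$.

Let $P^\perp=I-GG^\top/\gamma^2$. Call $A$ *good* if $\|A\|_{\rm op}\le3\alpha$. This fails with probability at most $e^{-d}$.

Let $\mu\in\mathbb R^q$ minimize $\mathbb E\sum_cT_c\ell_c(t)$ for $t\sim\mathcal N(\mu,\gamma^2I)$. We have $\sum_cT_c\ell_c(t)\ge(\min_cT_c)\|t\|_\infty$. Jensen's inequality and comparison with $\mu=0$ show that a minimizer exists and that $\|\mu\|/\gamma$ is bounded in terms of $T$ alone. Stationarity gives

$$\mathbb E\,\pi_c(t)=T_c\quad\text{for all }c.\tag{5}$$

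A sample of class $c$ is

$$x=(\xi,\ A^\top\xi+z).$$

Here $\xi\sim\mathcal N(0,\Pi_c/T_c)$. Independently, $z$ has density proportional to

$$\exp\big(-\tfrac12\|z\|^2-\varphi_c(G^\top z)\big),\qquad\varphi_c(t)=\ell_c(t)-\mu^\top t/\gamma^2.\tag{6}$$

By rotation invariance, the normalizing constant does not depend on $G$.

The vector $P^\perp z$ is standard Gaussian on its subspace and independent of $t=G^\top z$. By (5), the density of $t$ is $\pi_c(t)/T_c$ times that of $\mathcal N(\mu,\gamma^2I)$. So under the target mixture, the conditional probability of class $c$ given $z$ is $\pi_c(G^\top z)$.

Write $\mathbb E_c$ for expectation in class $c$, and define

$$\psi=z+G\nabla\varphi_c(t),\qquad s=\frac{G^\top\psi}{\gamma^2}=\nabla\ell_c(t)+\frac{t-\mu}{\gamma^2},\qquad Q_c=\mathbb E_c\nabla^2\ell_c(t).$$

Write a model as $W=(V,U)$ and put $E=V+AU$, with row blocks $E_c$. Its logits are $E^\top\xi+U^\top z$. Let $\|E\|_Q^2=\sum_c\operatorname{tr}(E_cQ_cE_c^\top)$, and let $\|\cdot\|_{Q^{-1}}$ be the dual norm.

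**Lemma A.2.** *For $\gamma$ sufficiently large, every instance has $W^*=(-AG,G)$ and satisfies*

$$\langle W-W^*,H(W-W^*)\rangle\ge\|E\|_Q^2,\qquad\mathbb E_c\,s^\top Q_c^{-1}s\le(1+\varepsilon)q,$$

$$\sigma_c^2\ge(1-\varepsilon)qd_c,\qquad\sigma^2\le(1+\varepsilon)qd.$$

*For every $\alpha$ there is a constant $\kappa$ such that, for large $d$, all instances with good $A$ belong to $\mathcal P_\kappa$.*

*Proof.* We first show that $\gamma Q_c$ is bounded below independently of $\gamma$. For $v\in\mathbb R^q$ and $v_C=0$,

$$v^\top\nabla^2\ell_c\,v=\sum_{i<j}\pi_i\pi_j(v_i-v_j)^2.$$

Fix $j\ne c$. Consider the set of $t$ with $t_c-t_j\in[0,1]$ and $t_c-t_i\in[0,\gamma]$ for all other $i$. It has volume $\gamma^{q-1}$ and lies in $[-\gamma,\gamma]^q$. On this set, $\pi_c,\pi_j\ge1/(eC)$, and the Gaussian density is at least a constant times $\gamma^{-q}$. So $v^\top Q_cv$ is at least a constant times $\gamma^{-1}\sum_j(v_c-v_j)^2$. This form is positive definite in $v$, which proves the claim.

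The vector $-s$ is the gradient of the log-density of $t$. Integration by parts gives

$$\mathbb E_cs=0,\qquad\mathbb E_c\,ss^\top=Q_c+\gamma^{-2}I,\qquad\mathbb E_c\,s(t-\mu)^\top=I.$$

Therefore

$$R_c:=\mathbb E_c\nabla\ell_c\nabla\ell_c^\top=Q_c-\gamma^{-2}I+\gamma^{-4}\,\mathbb E_c(t-\mu)(t-\mu)^\top.$$

The last term is at most $I/(T_c\gamma^2)$. For large $\gamma$, both $\operatorname{tr}(Q_c^{-1}R_c)$ and $\mathbb E_cs^\top Q_c^{-1}s$ are thus within $\varepsilon q$ of $q$.

Now use the coordinates $(E,U)$, which leaves each $\sigma_c^2$ unchanged. At $(0,G)$, the gradient in $E$ vanishes because $\xi$ is centered and independent of $z$ within each class. The gradient in $U$ vanishes because the class probabilities given $z$ are $\pi_c(G^\top z)$. So this point minimizes $F$.

The Hessian there is block diagonal, with $E$-block $\|E\|_Q^2$. Its $U$-block is at least $I/L_0$, as one sees by restricting the expectation to $\|t\|\le1$. The $E$-block contributes $d_c\operatorname{tr}(Q_c^{-1}R_c)$ to $\sigma_c^2$. The $U$-block contributes at most $qd_0$ to $\sigma^2$, since the second moment of its gradient equals its Hessian by the Fisher information identity. This proves the displayed claims.

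For good $A$, the change of coordinates and its inverse have norm at most $1+3\alpha$. Also, $\xi$ and $z$ have dimension-free sub-Gaussian norms. Assumptions 4.1–4.3 follow. ∎

#### A.3.2 The key lemma

Let $I_k$ index the samples of client $k$. Expectations now include the random parameters. We defer the proof of the next lemma to Section A.4.

**Lemma A.3.** *Let $N\ge d$, let $(\hat V,\hat U)$ be the bounded output of a $B$-bit one-shot protocol, and put $E=\hat V+A\hat U$. Let $M_1,\dots,M_K$ be positive semidefinite $d'\times d'$ matrices of trace one. They may depend on the vectors $\xi_i$, and they satisfy $(\mathbb E\|M_k\|_{\rm op}^4)^{1/4}\le L_0/d$. Define*

$$X=\sum_kM_k\sum_{i\in I_k}\xi_is_i^\top.$$

*Then there is a random matrix $Y$ with $\|Y\|_{L^4}\le L_0/(\alpha r)$ such that*

$$\Big|\gamma^{-2}\,\mathbb E\langle\hat U,G\rangle+\mathbb E\langle E,X+Y\rangle\Big|\le L_0\frac{N\sqrt B}{d^2}\,\|E\|_{L^2}.\tag{7}$$

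With equal matrices $M_k$, this is essentially the identity behind the van Trees inequality. The gain is that each client can be tested in the directions where it has the least data.

#### A.3.3 Bounding $X$

For a complete client, put $\theta_{kc}=h_k(\lambda)\lambda_cT_c/(n_kD_{kc})$. For any other client, let $\theta_{k\cdot}$ be the indicator of one missing class. In both cases,

$$\sum_c\theta_{kc}=1,\qquad\sum_c\theta_{kc}^2\,\frac{n_kD_{kc}}{\lambda_cT_c}=h_k(\lambda).$$

Choose $M_k=\sum_c\theta_{kc}\Pi_c/d_c$. The summands of $X$ are independent and centered, and $\mathbb E_c\|\xi\|^2=d_c/T_c$. By Lemma A.2,

$$\mathbb E\|X\|_{Q^{-1}}^2\le(1+\varepsilon)q\sum_{k,c}\frac{\theta_{kc}^2N_{kc}}{T_cd_c}\le(1+o(1))\frac{(1+\varepsilon)q}{(1-\varepsilon)r^2}\sum_kh_k(\lambda).\tag{8}$$

Each entry of $X$ has $L^4$ norm $O(\sqrt N/d)$. Hence $\|X\|_{L^4}=O(1/r)$.

#### A.3.4 Bounding the efficiency

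Suppose that $\mathrm{Eff}\ge\eta>0$ along a subsequence. By Lemma A.1, there is a constant radius outside which $F(W)>\log C=F(0)$ on all of $\mathcal P_\kappa$. Replacing such outputs by zero does not lower the efficiency. So we may assume that $\|\hat W\|=O(1)$.

Let $\Delta=\hat W-W^*$. For good $A$, the expected excess risk is at most

$$\frac{\sigma^2}{2N\eta}\le\frac{(1+\varepsilon)qr^2}{2\eta}.\tag{9}$$

Bad matrices contribute an exponentially small amount to second moments. Lemma A.1 therefore gives $\|\Delta\|_{L^2}=O(r)$ and $\|E\|_{L^2}=O(r)$.

It follows that $\gamma^{-2}\mathbb E\langle\hat U,G\rangle=q+o(1)$. The right side of (7) is $O(\sqrt{BN/d^3})=o(1)$. Thus

$$-\mathbb E\langle E,X+Y\rangle=q+o(1).\tag{10}$$

Let $\mathcal S$ be the event that $A$ is good and $\|\Delta\|\le\sqrt r$. Its complement has probability $O(r)$. By Hölder's inequality, the complement contributes to (10) at most

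$$\|E\|_{L^2}\,\|X+Y\|_{L^4}\,O(r^{1/4})=o(1).$$

On $\mathcal S$, Lemmas A.1 and A.2 give $\|E\|_Q^2\le(2+o(1))(F(\hat W)-F(W^*))$. By (9),

$$\mathbb E\big[\|E\|_Q^2\mathbf 1_{\mathcal S}\big]\le(1+\varepsilon+o(1))\,qr^2/\eta.$$

Apply Cauchy–Schwarz to (10), using (8) and the bound on $Y$. In the limit,

$$\sqrt\eta\le\frac{1+\varepsilon}{\sqrt{1-\varepsilon}}\Big(\sum_kh_k(\lambda)\Big)^{1/2}+\frac{L_0}{\alpha}.$$

Take $\lambda$ close to $\lambda^*$, then $\varepsilon$ small, then $\gamma$ as in Lemma A.2, and then $\alpha$ large. The right side becomes arbitrarily close to $\sqrt\rho$. Choosing $\kappa$ as in Lemma A.2 completes the proof. ∎

### A.4 Proof of Lemma A.3

#### A.4.1 Two integrations by parts

Let $\mathcal L_k(A,G)$ be the log-likelihood of client $k$'s data. Derivatives are taken with the observed samples and the protocol's coins held fixed. In particular, $\hat V$, $\hat U$ and $M_k$ are constants under differentiation. Write $\mathcal D=P^\perp\nabla_G$. From (6), the scores are

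$$a_k=\nabla_A\mathcal L_k=\sum_{i\in I_k}\xi_i\psi_i^\top,\qquad b_k=\mathcal D\mathcal L_k=-\sum_{i\in I_k}P^\perp z_i\,\nabla\varphi_{c_i}(t_i)^\top.$$

Put $m=d_0-q$, $a_0=-dA/\alpha^2$ and $b_0=-mG/\gamma^2$.

Let $\Phi$ be a scalar function that is smooth in $(A,G)$ and has, with its derivatives, polynomial growth. Then

$$\mathbb E\Big[\Phi\sum_{l=0}^Ka_l\Big]=-\mathbb E\,\nabla_A\Phi,\qquad\mathbb E\Big[\Phi\sum_{l=0}^Kb_l\Big]=-\mathbb E\,\mathcal D\Phi.\tag{11}$$

The first identity is Gaussian integration by parts, applied to $\Phi$ times the likelihood. For the second, condition on all columns of $G$ except one, say $g$. Then $g$ is uniform on an $m$-dimensional sphere of radius $\gamma$, whose tangent projection is $P^\perp$. The divergence theorem gives $\int P^\perp\nabla f=(m/\gamma^2)\int gf$. Apply this to $\Phi$ times the likelihood.

Fix $k\ge1$, and define

$$Z_k=\sum_{i,j,u}\mathbb E\big[(M_kE)_{iu}\,\mathcal D_{ju}\partial_{A_{ij}}\mathcal L_k\big].$$

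For fixed data, $E$ does not depend on $G$. Use entry $(j,u)$ of the second identity with $\Phi=(M_kE)_{iu}(a_k)_{ij}$, and sum over $i,j,u$:

$$\sum_{l=0}^K\mathbb E\langle E,M_ka_kb_l\rangle=-Z_k.$$

Next use entry $(i,j)$ of the first identity with $\Phi=(M_kE)_{iu}(b_k)_{ju}$. We have $\partial_{A_{ij}}(M_kE)_{iu}=(M_k)_{ii}\hat U_{ju}$ and $\operatorname{tr}M_k=1$. Also $\mathcal D$ commutes with $\nabla_A$. Summing gives

$$\sum_{l=0}^K\mathbb E\langle E,M_ka_lb_k\rangle=-\mathbb E\langle\hat U,b_k\rangle-Z_k.$$

Subtracting cancels both $Z_k$ and the term $l=k$:

$$\mathbb E\langle\hat U,b_k\rangle=\sum_{l\ne k}\mathbb E\big\langle E,M_k(a_kb_l-a_lb_k)\big\rangle.\tag{12}$$

The left side does not depend on $M_k$. After division by $qm$, it is the implicit weight of client $k$.

Since $\mathcal D\hat U_{ju}=0$, (11) also gives

$$\sum_{k\ge1}\mathbb E\langle\hat U,b_k\rangle=m\gamma^{-2}\,\mathbb E\langle\hat U,G\rangle.$$

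Note that $\sum_{k\ge1}M_ka_kb_0=-mX$, and put $Y=m^{-1}\sum_{k\ge1}M_ka_0b_k$. Summing (12) over $k$ yields

$$\gamma^{-2}\mathbb E\langle\hat U,G\rangle+\mathbb E\langle E,X+Y\rangle=\frac1m\sum_{\substack{k,l\ge1\\k\ne l}}\mathbb E\langle E,(M_k-M_l)a_kb_l\rangle.\tag{13}$$

#### A.4.2 Bounding $Y$

Given $G$, each entry of $b_k$ is a sum of at most $N$ independent centered variables with bounded fourth moments. So $\|b_k\|_{L^4}\le L_0\sqrt{dN}$.

The matrices $M_k$, $a_0$ and $b_k$ are independent, and $a_0$ has independent $\mathcal N(0,d/\alpha^2)$ entries. Hence $\|a_0b_k\|_{L^4}\le L_0(d/\alpha)\sqrt{dN}$. Since $m\ge\varepsilon d/2$ for large $d$,

$$\|Y\|_{L^4}\le\frac{L_0}{md}\cdot\frac d\alpha\sqrt{dN}\le\frac{L_0}{\alpha r}.$$

#### A.4.3 Bounding the cross terms in (13)

Condition on $A$, $G$, all vectors $\xi_i$ and all coins. The clients' remaining data are independent, and each message depends on one client only. A bar denotes the further conditional expectation given that client's message.

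The matrix $E$ is determined by the messages and the conditioned variables. So for $k\ne l$, we may replace $a_kb_l$ in (13) by $\bar a_k\bar b_l$. These two factors are independent.

By Jensen's inequality,

$$\mathbb E\,\bar b_l\bar b_l^\top\preceq\mathbb E\,b_lb_l^\top\preceq L_0N\,I.\tag{14}$$

Write $a_k=\Xi_k^\top\Psi_k$, where $\Xi_k$ and $\Psi_k$ have rows $\xi_i^\top$ and $\psi_i^\top$. The negative log-density $f$ in (6) has gradient $\psi$ and Hessian at most $\Lambda I$, where $\Lambda=1+\gamma^2$. Integrating the inequality

$$e^{-f(z-v)}\ge e^{-f(z)+v^\top\psi-\Lambda\|v\|^2/2}$$

over $z$ gives $\mathbb Ee^{v^\top\psi}\le e^{\Lambda\|v\|^2/2}$. By independence, the same bound holds for $\Psi_k$.

Consider a message value of probability $\omega>0$. For every matrix $\Theta$, Jensen's inequality gives

$$\langle\Theta,\bar\Psi_k\rangle\le\log(1/\omega)+\Lambda\|\Theta\|^2/2.$$

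Take $\Theta=\bar\Psi_k/\Lambda$ and average over messages. The message entropy is at most $B$, so

$$\mathbb E\|\bar\Psi_k\|^2\le2\Lambda B.\tag{15}$$

By independence, (14) and (15),

$$\mathbb E\|\bar a_k\bar b_l\|^2=\operatorname{tr}\big(\mathbb E[\bar a_k^\top\bar a_k]\,\mathbb E[\bar b_l\bar b_l^\top]\big)\le L_0NB\,\|\Xi_k\|_{\rm op}^2.$$

Now remove the conditioning. The Gaussian bound gives $(\mathbb E\|\Xi_k\|_{\rm op}^4)^{1/4}\le L_0\sqrt N$. By Hölder's inequality,

$$\|(M_k-M_l)\bar a_k\bar b_l\|_{L^2}\le L_0N\sqrt B/d.$$

Applying Cauchy–Schwarz in (13) proves (7). ∎

### A.5 Proof of Theorem 4.6

Take $q=1$, $N=\sum_kN_k$ and $d'=\lfloor(1-\varepsilon)d\rfloor$, with the same priors on $A$ and $G$. Let $\xi$ and $z$ be independent standard Gaussian vectors, and set

$$x=(\xi,A^\top\xi+z),\qquad y=G^\top z+\mathcal N(0,1).$$

For good $A$, this instance is admissible with a constant $\kappa$. Its loss is $\|E\|^2+\|\hat U-G\|^2$. As before, we replace very large outputs by zero. The Bayes risk $\mathcal R$ is then at most the worst-case risk plus $o(1)$.

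The likelihood has the form (6), with $\varphi(t)=(t-y)^2/2$. Given the parameters, $\psi\sim\mathcal N(0,I+GG^\top)$. Also $\varphi'(t)$ is standard Gaussian and independent of $P^\perp z$. These are the only properties of (6) used in Section A.4, so Lemma A.3 applies. The variable $s$ is centered with variance $1+\gamma^{-2}$.

Let $S_k=\Xi_k^\top\Xi_k$ and $M_k=S_k^{-1}/\operatorname{tr}S_k^{-1}$. Then $\|M_k\|_{\rm op}\le\min\{1,\operatorname{cond}(S_k)/d'\}$. Since $\nu_k>1$, the Gaussian bound gives the required moment condition.

Each $1/(S_k^{-1})_{ii}$ is chi-squared with $N_k-d'+1$ degrees of freedom. The inequality between harmonic and arithmetic means gives

$$\mathbb E\|X\|^2=(1+\gamma^{-2})\sum_k\mathbb E\frac1{\operatorname{tr}S_k^{-1}}\le(1+\gamma^{-2})\sum_k\frac{N_k-d'+1}{d'}.$$

Finally, $\gamma^{-2}\mathbb E\langle\hat U,G\rangle\ge1-\sqrt{\mathcal R}/\gamma$. Since $N=O(d)$ and $B=o(d^2)$, (7) yields

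$$1\le\sqrt{\mathcal R}\,\big(\|X\|_{L^2}+1/\gamma+L_0/\alpha+o(1)\big).$$

Take $\varepsilon$ small, then $\gamma$ large, then $\alpha$ large. ∎

### A.6 Proof of Corollary 7.1

Write $n_kD_{kc}=\Gamma_{kc}/(C\sum_l\Gamma_{lc})$, with independent gamma variables. Almost surely, $\sum_l\Gamma_{lc}\sim K\beta$.

The function $(\sum_c\lambda_c/\Gamma_c)^{-1}$ is continuous in $\lambda$ and bounded by $\max_c\Gamma_c$. The uniform law of large numbers gives

$$\sum_kh_k(\lambda)\to\frac1\beta\,\mathbb E\Big(\sum_c\lambda_c/\Gamma_c\Big)^{-1}\quad\text{uniformly in }\lambda.$$

The limit is convex and symmetric, so the uniform vector minimizes it. This gives $\rho_\infty=\mathbb E\mathsf H/\beta$, where $\mathsf H=C/\sum_c\Gamma_c^{-1}$.

For the weights (4), each $v_c(p)$ converges, because $\mathsf H^2/\Gamma_c\le C\mathsf H$ is integrable. By symmetry the limits agree. The average of the $v_c(p)$ is $1/\sum_kh_k(T)$, so each limit equals $1/\rho_\infty$.

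1. If $\beta=1/2$, then $1/\Gamma_c$ has the Lévy distribution, which is strictly stable with index $1/2$. So $\sum_c1/\Gamma_c$ has the law of $C^2/\Gamma_1$, and $\mathbb E\mathsf H=1/(2C)$.

2. As $C\to\infty$, $\mathsf H\to1/\mathbb E\Gamma_1^{-1}=\max\{0,\beta-1\}$ almost surely. The expectations converge because $\mathsf H$ is bounded by the arithmetic mean, which is uniformly integrable.

3. For $p_k=n_k$ and any $j\ne c$,

$$v_c(p)\ge\frac{1+o(1)}{C^2\beta K}\sum_k\frac{\Gamma_{kj}^2}{\Gamma_{kc}}.$$

This diverges when $\beta\le1$, because then $\mathbb E\Gamma_1^{-1}=\infty$. ∎
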